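\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Consistency Proof for\\ Online Binary Space Partitioning Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online Binary Space Partitioning (BSP) Forest of Fan, Li and Sisson is a random forest with oblique cuts. Their main theorem states that it is universally consistent when the budget satisfies $\tau_n\to\infty$ and $\tau_n^d/n\to0$. Existing arguments study the whole recursive partition, through branching processes or the theory of stationary tessellations. In this paper, we follow only the branch of the test point, which allows the tree to be replaced by an arrangement of independent hyperplanes. The geometry then reduces to Pascal's recursion and the identity $\cos60^\circ=1/2$. A single explicit inequality gives both universal consistency and the minimax rate for Lipschitz regression. The proof is self-contained, and it also covers trees grown on convex hulls, the stopping rule for small nodes, unbounded features and multi-class voting.
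\end{abstract}

\section{Introduction}

The BSP-Tree Process \citep{fan2018,fan2019} divides a convex domain in $\R^d$ by recursive oblique cuts until a budget $\tau$ is spent. \citet{fan2020} built an online forest from it, in which the budget $\tau_n$ grows with the sample size $n$. Their Theorem~2 states that the classification error tends to the Bayes error, for every data distribution, if $\tau_n\to\infty$ and $\tau_n^d/n\to0$. Their Theorem~3 gives the rate $n^{-2/(d+2)}$ for Lipschitz regression.

A direct analysis of the tree meets two difficulties. (1) \emph{Size of a block}: an oblique block is not a product of intervals, so its chords in $d$ fixed directions do not control its diameter. (2) \emph{Number of blocks}: each cut ends at the boundary of the block it divides, so the number of leaves depends on the random shapes of all their ancestors. The simplest complete treatment we know, by \citet{ot2022,ot2024}, resolves both with the theory of stationary random tessellations.

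In this paper we give an elementary proof that never counts the leaves. It has two stages. \emph{(i) Removing the tree:} the risk depends only on the branch followed by the test point. This branch can be generated from one stream of independent hyperplanes, and the tree then predicts like the histogram whose cells are cut out by the \emph{entire} hyperplanes. \emph{(ii) Analysing the histogram:} its number of cells has a deterministic bound in terms of the number of hyperplanes, and the cell of a point is enclosed by six hyperplanes for each pair of coordinates.

Apart from basic probability, including the Poisson process, we take only two facts for granted: Cauchy's perimeter formula, which serves to restate the model, and the density of Lipschitz functions in $L^2$. No result on BSP-Trees, random tessellations or partitioning estimates is assumed. The proofs are in Appendices~\ref{app:1}--\ref{app:rate}, and Section~\ref{sec:related} credits the ideas they draw on.

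\section{The BSP-Tree Process}\label{sec:process}

Let $d\ge2$, and let $\mathcal D$ be the set of the $\binom d2$ pairs of coordinates. For $p=(d_1,d_2)\in\mathcal D$ put $u_{p,\theta}=e_{d_1}\cos\theta+e_{d_2}\sin\theta$. Let $\Lambda$ be the measure on the hyperplanes
\[
\{z\in\R^d:\langle u_{p,\theta},z\rangle=s\},\qquad p\in\mathcal D,\quad \theta\in(0,\pi],\quad s\in\R,
\]
given by counting measure in $p$ and Lebesgue measure in $(\theta,s)$. For a compact convex set $S$, write $[S]$ for the set of hyperplanes that meet $S$. Cauchy's formula says that the perimeter of a compact convex planar set is the integral of its width over $\theta\in(0,\pi]$. Hence
\begin{equation}\label{eq:cauchy}
\Lambda([S])=\sum_{p\in\mathcal D}L_p(S),
\end{equation}
where $L_p(S)$ is the perimeter of the projection of $S$ on the coordinates $p$.

The cutting rule of \citet[Algorithms~2 and~5]{fan2020} can now be stated as follows.
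\begin{quote}
A node carrying the set $S$ waits for an exponential time of rate $\Lambda([S])$. It is then cut by an independent hyperplane with law $\Lambda(\,\cdot\mid[S])$, and its two children continue independently. The root is born at time $0$, and growth ends at time $\tau$.
\end{quote}
Indeed, under $\Lambda(\,\cdot\mid[S])$ the pair is chosen in proportion to $L_p(S)$, the angle in proportion to the width, and the position uniformly. The hyperplanes through a given point form a $\Lambda$-null set, so we ignore throughout the null event that a datapoint lies on a sampled hyperplane.

\section{Online BSP-Forests}

Let $(X_0,Y_0),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has law $\mu$ on $\R^d$. The pair with index $0$ is the test point, and the others are the training data. No cut depends on the labels.

\paragraph{Blocks and convex hulls:} There are two versions of the tree, and we treat them together.
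\begin{itemize}
\item In a \emph{block tree}, the root carries a compact convex domain that supports $\mu$, such as $[0,1]^d$. The children carry the two pieces of their parent. This is the version analysed in the appendix of \citet{fan2020}.
\item In a \emph{hull tree}, each node carries the convex hull of its training points, and $\mu$ is arbitrary. This is the version their algorithm stores. It has a \emph{stopping rule}, under which a node with at most three training points is not cut. Our results hold with or without this rule.
\end{itemize}
As in \citet{fan2020}, the online forest is specified by its law: after $n$ arrivals, each of its $M$ trees is distributed as a tree grown on all $n$ points with budget $\tau_n$. Appendix~\ref{app:online} recalls an update that maintains this law. The number $M\ge1$ may depend on $n$.

\paragraph{Empirical label distribution:} The test point follows the cutting hyperplanes down to a leaf. Let $I\subseteq\{1,\dots,n\}$ index the training points in that leaf. In regression, the target is $f(x)=\E[Y\mid X=x]$. A tree predicts the mean of $(Y_i)_{i\in I}$, or $0$ if $I$ is empty, and the forest estimate $\widehat f_n$ is the mean over the trees. In classification, a tree predicts a most frequent label in its leaf, and the forest classifier $g_n$ returns a class with the most votes. Ties are broken arbitrarily. We write $\ell_n$ for the error probability of $g_n$ given the training data, and $\ell^*$ for the Bayes error.

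\paragraph{From a tree to an arrangement:} Let $\Pi$ be a Poisson process of pairs (arrival time, hyperplane) with intensity $dt\otimes\Lambda$ on $t>0$, independent of all the data. The hyperplanes that arrive by time $\tau$ divide $\R^d$ into open convex regions, which we call \emph{cells}. Let $Z(x)$ be the cell containing $x$, and put
\[
J=\{1\le i\le n: X_i\in Z(X_0)\},\qquad N=|J|.
\]
These cells do not have the joint law of the blocks of a tree, but one prediction involves only one of them.

\begin{lemma}[One branch]\label{lem:branch}
The branch of $X_0$ in a tree with budget $\tau$ can be generated from $\Pi$ and $X_0,\dots,X_n$ in such a way that $I=J$ whenever $N\ge4$. For a block tree, $I=J$ always.
\end{lemma}

It is therefore enough to understand the cells.

\begin{lemma}[Size and number of cells]\label{lem:cells}
\emph{(a)} For every $x\in\R^d$, the radius $R(x)=\sup_{z\in Z(x)}\|z-x\|$ satisfies $\E R(x)^2\le 22d/\tau^2$.
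\emph{(b)} The number $K$ of cells that meet an axis-parallel cube $Q$ of side $a$ satisfies $\E K\le(1+2d^2a\tau)^d$.
\end{lemma}

\paragraph{Universal consistency:} The symmetry of the $n+1$ datapoints turns these two estimates into a risk bound.

\begin{lemma}[Risk bound]\label{lem:risk}
Suppose that $\E[Y^2\mid X]\le B$. Let $h$ be $\kappa$-Lipschitz on the support of $\mu$, and let $Q$ be an axis-parallel cube of side $a$. Then a forest with budget $\tau$ satisfies
\begin{equation}\label{eq:risk}
\E\big(\widehat f_n(X_0)-f(X_0)\big)^2\le 6\|f-h\|_{L^2(\mu)}^2+\frac{66d\kappa^2}{\tau^2}
+16B\left(\mu(Q^c)+\frac{(1+2d^2a\tau)^d}{n+1}\right).
\end{equation}
\end{lemma}

Taking $h$ close to $f$ and $Q$ large gives the main theorem. Part~(i) is Theorem~2 of \citet{fan2020}.

\begin{theorem}\label{thm:main}
Suppose that $\tau_n\to\infty$ and $\tau_n^d/n\to0$. The following hold for forests of block trees and for forests of hull trees.
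\begin{itemize}
\item[(i)] For every distribution of $(X,Y)$ with finitely many classes, $\E\ell_n\to\ell^*$.
\item[(ii)] If $\E[Y^2\mid X]$ is bounded, then $\E(\widehat f_n(X_0)-f(X_0))^2\to0$. For block trees, it is enough that $\E Y^2<\infty$.
\end{itemize}
\end{theorem}

Taking $h=f$ gives their Theorem~3 with explicit constants. As in their proof, the noise has bounded variance and the budget has exact order $n^{1/(d+2)}$.

\begin{theorem}\label{thm:rate}
Suppose that $X\in[0,1]^d$, that $f$ is $\kappa$-Lipschitz on $[0,1]^d$, and that $\operatorname{Var}(Y\mid X)\le\sigma^2$. For both kinds of forest,
\[
\E\big(\widehat f_n(X_0)-f(X_0)\big)^2\le\frac{66d\kappa^2}{\tau_n^2}+16\big(\|f\|_\infty^2+\sigma^2\big)\frac{(1+2d^2\tau_n)^d}{n+1}.
\]
In particular, the risk is $\mathcal O(n^{-2/(d+2)})$ when $\tau_n\asymp n^{1/(d+2)}$.
\end{theorem}

\section{Related Work}\label{sec:related}

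The Mondrian Forest \citep{lrt2014} is the axis-aligned predecessor of the online BSP-Forest. \citet{mgs2017} introduced the increasing budget and proved consistency and the Lipschitz rate in that setting. \citet{fan2020} adapt their argument. They use self-consistency, a Poisson description of line slices, and a comparison with a Yule process on each box of a grid. They conclude with Theorem~6.1 of \citet{dgl1996} and a variance bound of \citet{ag2014}. Their diameter estimate applies the line-slice lemma in the longest direction of the block. That direction depends on the partition, while the lemma concerns a fixed line, so this step needs a further argument. Lemma~\ref{lem:cells}(a) replaces it.

The closest work is that of O'Reilly and Tran. They observe that the BSP-Tree Process is one of the iteration stable (STIT) tessellations of \citet{nw2005}. They prove consistency of STIT forests \citep{ot2022}, and minimax rates for both STIT and Poisson hyperplane forests \citep{ot2024}. They also record that the cell of a fixed point has the same law in the two models. Their bounds use the stationary tessellation of the whole space and its scaling property, an earlier tail estimate for the diameter of the cell of the origin, Campbell's formula for the typical cell, and mixed volumes. We pass to the arrangement \emph{before} estimating anything, and then need none of these tools. Their results cover general cut directions and smoother regression functions, which we do not consider. Ours cover hull trees with the stopping rule.

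Our individual ingredients have precedents. Generating the cell of a point from time-marked Poisson hyperplanes is standard in STIT theory \citep[see, e.g.,][]{nntw2016}; Lemma~\ref{lem:branch} adds that this survives the passage to hulls and the stopping rule. Enclosing a Poisson cell by finitely many families of hyperplanes is also standard \citep[see, e.g.,][]{schneider2018}. The bound on the number of regions of an arrangement goes back to \citet{schlafli1901}, and \citet[Chapter~30]{dgl1996} use it to study classifiers built on arrangements. The proof of Lemma~\ref{lem:risk} is a quantitative form of the argument of \citet{stone1977}, combined with the exchangeability count of \citet{bdl2008}. The latter authors also show that voting preserves consistency for two classes. Our contribution is the short route through these ideas.

\section{Conclusion \& Future work}

At a single test point, a BSP-Tree predicts like a histogram on independent hyperplanes, except possibly when the cell holds at most three datapoints. Two elementary estimates for that histogram give universal consistency and the Lipschitz rate of the online BSP-Forest.

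Our bounds treat one tree at a time, so they do not show any gain from averaging. It would be interesting to obtain the faster forest rates of \citet{ot2024} for smoother functions by equally simple means, and to extend them to hull trees.

\appendix

\section{Proof of Lemma~\ref{lem:branch}}\label{app:1}

\begin{proof}
Fix the features, start at the root, and read $\Pi$ in order of time. Skip a hyperplane if it misses the current set $S$. Otherwise use it as the cut, and move to the child on the side of $X_0$. Halt at time $\tau$, or when the stopping rule applies. This is well defined, since only finitely many hyperplanes meet the root set by time $\tau$. By the strong Markov property of $\Pi$, the wait for the next hyperplane in $[S]$ is exponential with rate $\Lambda([S])$, and that hyperplane independently has law $\Lambda(\,\cdot\mid[S])$. So the branch has the law prescribed in Section~\ref{sec:process}.

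A training point in $Z(X_0)$ is on the side of $X_0$ at every cut, so $J\subseteq I$. Now suppose that $N\ge4$, or that the tree is a block tree. Then the stopping rule never applies, and the current set always contains a point of $Z(X_0)$: a training point in the first case, and $X_0$ in the second. Let $i\in I$, so that the current set also always contains $X_i$. A hyperplane that was used has $X_i$ on the side of $X_0$. A hyperplane that was skipped has the whole current set on one side, including $X_i$ and a point of $Z(X_0)$. Thus no hyperplane arriving by time $\tau$ separates $X_i$ from $X_0$, and $i\in J$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cells}}

\begin{proof}
(a) Write each hyperplane as $\{z:\langle u_{p,\theta},z-x\rangle=r\}$ with $r>0$ and $\theta\in(0,2\pi]$. For each $p$, the points $(\theta,r)$ that arrive by time $\tau$ form a Poisson process with intensity $\tau\,d\theta\,dr$. Divide the circle into six arcs of length $\pi/3$, and let $T_{p,k}$ be the least $r$ whose angle lies in arc $k$. It is exponential with rate $\pi\tau/3$, so $\E T_{p,k}^2=18/(\pi\tau)^2$.

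Let $z\in Z(x)$, and let $v_p$ be the projection of $z-x$ on the coordinates $p$. Choose an arc $k$ containing the direction of $v_p$ (any arc if $v_p=0$), and let $u$ be the normal of the hyperplane attaining $T_{p,k}$. This hyperplane does not separate $z$ from $x$, so
\[
\|v_p\|\cos(\pi/3)\le\langle u,v_p\rangle=\langle u,z-x\rangle\le T_{p,k}.
\]
Every coordinate belongs to $d-1$ pairs, so $(d-1)\|z-x\|^2=\sum_p\|v_p\|^2\le4\sum_{p,k}T_{p,k}^2$. Hence
\[
\E R(x)^2\le\frac4{d-1}\cdot6\binom d2\cdot\frac{18}{\pi^2\tau^2}=\frac{216d}{\pi^2\tau^2}\le\frac{22d}{\tau^2}.
\]

(b) Let $\rho(\nu,d)$ be the largest number of regions into which $\nu$ hyperplanes divide $\R^d$. The last hyperplane adds at most one region for each piece into which the others divide it. So $\rho(\nu,d)\le\rho(\nu-1,d)+\rho(\nu-1,d-1)$, with $\rho(0,d)=\rho(\nu,0)=1$, and Pascal's recursion gives $\rho(\nu,d)\le\sum_{k=0}^d\binom\nu k$.

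Only hyperplanes that meet $Q$ can separate points of $Q$. By \eqref{eq:cauchy}, the number $\nu$ of these is Poisson with mean $\lambda=4a\tau\binom d2\le2d^2a\tau$. Therefore
\[
\E K\le\sum_{k=0}^d\E\binom\nu k=\sum_{k=0}^d\frac{\lambda^k}{k!}\le(1+\lambda)^d.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:risk}}

\begin{proof}
By convexity it suffices to treat one tree, whose branch we generate by Lemma~\ref{lem:branch}. Put $w_i=1/N$ for $i\in J$, and $w_i=0$ otherwise. Condition on $\Pi$ and the features. This fixes $I$, and the labels are then independent, with means $f(X_i)$ and second moments at most $B$.

If $N\ge4$, the prediction is $\sum_iw_iY_i$. Its variance is at most $B/N$, and its squared bias is at most $\sum_iw_i(f(X_i)-f(X_0))^2$. If $N\le3$, the prediction is still an average of labels or zero, and $f(X_0)^2\le B$, so the mean squared error is at most $4B$. Together the two cases give
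\begin{equation}\label{eq:split}
\E\big(\widehat f_n(X_0)-f(X_0)\big)^2\le\E\sum_{i=1}^nw_i\big(f(X_i)-f(X_0)\big)^2+16B\,\E\frac1{N+1}.
\end{equation}

For the first term, note that exchanging $X_0$ and $X_i$ does not change $w_i$. Hence, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:swap}
\E\sum_iw_i\phi(X_i)=\E\sum_iw_i\phi(X_0)\le\E\phi(X).
\end{equation}
Take $\phi=(f-h)^2$. For $i\in J$ we have
\[
\big(f(X_i)-f(X_0)\big)^2\le3\phi(X_i)+3\phi(X_0)+3\kappa^2R(X_0)^2.
\]
By \eqref{eq:swap} and Lemma~\ref{lem:cells}(a), the first term of \eqref{eq:split} is at most $6\|f-h\|^2_{L^2(\mu)}+66d\kappa^2/\tau^2$.

For the second term, let $n_i$ count the points among $X_0,\dots,X_n$ that lie in $Z(X_i)$, so that $n_0=N+1$. Each cell meeting $Q$ contributes at most $1$ to the sum $\sum_{i=0}^n\one\{X_i\in Q\}/n_i$, so this sum is at most $K$. Its $n+1$ terms have the same law. Thus
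\[
\E\frac1{N+1}\le\mu(Q^c)+\frac{\E K}{n+1},
\]
and Lemma~\ref{lem:cells}(b) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We begin with (ii). Suppose that $\E[Y^2\mid X]\le B$. For fixed $h$ and $Q$, \eqref{eq:risk} bounds the upper limit of the risk by $6\|f-h\|^2_{L^2(\mu)}+16B\mu(Q^c)$. This can be made arbitrarily small, since Lipschitz functions are dense in $L^2(\mu)$ and cubes exhaust $\R^d$.

For a block tree with $\E Y^2<\infty$, split $Y$ into a bounded part and $Y'=Y\one\{|Y|>b\}$. The prediction $\sum_iw_iY_i$ and its target are both linear in the labels. By Jensen's inequality and \eqref{eq:swap} with $\phi(x)=\E[(Y')^2\mid X=x]$, the contribution of $Y'$ to each has $L^2$ norm at most $\|Y'\|_2$. The upper limit of the risk is therefore at most $4\|Y'\|_2^2$, which tends to $0$ as $b\to\infty$. Convexity extends this to the forest.

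For (i), let the classes be $1,\dots,C$. Put
\[
\eta_k=\Prob(Y_0=k\mid X_0),\qquad \Delta(k)=\max_j\eta_j-\eta_k\ge0.
\]
The expected error of a classifier $g$ exceeds $\ell^*$ by $\E\Delta(g(X_0))$. Let $\widehat\eta_k$ be the regression prediction of the first tree for the bounded labels $\one\{Y_i=k\}$, and let $g_{n,m}$ be the classifier of tree $m$. Since $g_{n,1}(X_0)$ maximises $\widehat\eta_k$ over $k$, part (ii) gives
\[
\E\Delta(g_{n,1}(X_0))\le\sum_{k=1}^C\E|\widehat\eta_k-\eta_k|\longrightarrow0.
\]
The class chosen by the forest has at least $M/C$ votes, so $\Delta(g_n(X_0))\le\frac CM\sum_{m=1}^M\Delta(g_{n,m}(X_0))$. Every tree obeys the same bound as the first, and hence $\E\ell_n-\ell^*\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Apply Lemma~\ref{lem:risk} with $h=f$, $Q=[0,1]^d$ and $B=\|f\|_\infty^2+\sigma^2$.
\end{proof}

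\section{The Online Update}\label{app:online}

For completeness, we recall why the law of a hull tree can be maintained online, following \citet{lrt2014}, \citet{mgs2017} and \citet{fan2020}. The stopping rule can be imposed at prediction time, so we omit it here.

To raise the budget from $\tau$ to $\tau'$, let every leaf continue to grow from time $\tau$ to time $\tau'$. This gives the correct law because exponential clocks have no memory.

To insert a point $x$ at a node with hull $S$, replace $S$ by the hull $S'$ of $S\cup\{x\}$. From the birth time of the node, run an independent clock of rate $\Lambda([S']\setminus[S])$. If it rings within the budget and before any existing cut of the node, cut by a hyperplane with law $\Lambda(\,\cdot\mid[S']\setminus[S])$, and take $\{x\}$ and the old subtree as the children. Otherwise keep the existing cut, if there is one, and insert $x$ in the child on its side. The earlier of the two clocks has rate $\Lambda([S'])$, and its hyperplane independently has law $\Lambda(\,\cdot\mid[S'])$. The subtrees have the correct law by lack of memory in the first case, and by induction on the number of points in the second.

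A leaf must not repeat time that it has already waited. We read Line~5 of Algorithm~4 in \citet{fan2020} in this way, as the law stated in that paper requires. Restarting the full clock of a leaf at every arrival would define a different process, which is analysed neither there nor here.

\end{document}
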